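# On the minimal penalty for score matching selection of univariate mixtures with possibly unnormalized densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The criterion MIC of Bian, Chan, Cheng and Tong compares nested models without computing their normalizing constants. For finitely many regular models with compact parameter sets, an arbitrarily slowly diverging penalty makes it consistent. We determine how far this property extends to finite mixtures of exponentially tilted Baker densities on the real line, with known scale and shape. These include Gaussian location mixtures with unit variance. For independent data from a fixed mixture and a fixed finite list of orders, we obtain the joint limit law of the maximized objectives and a necessary and sufficient condition on the penalty. With unrestricted locations, each superfluous component raises the summed objective by $(\frac12+o_p(1))\log n\log\log n$. The BIC-type criterion MIC2 then selects the largest model with probability tending to one. With locations confined to $[-T_n,T_n]$, MIC2 passes from consistency to this behaviour at $T_n^2\sim 2H\log n/\log\log n$, where $H$ is the Fisher information of the true density.

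## 1 Introduction

Score matching (Hyvärinen 2005) fits a probability density function (PDF) that is known only up to a constant. To use it for model choice, one must know how much its objective increases when unnecessary parameters are added.

Matsuda et al. (2021) and Cheng & Tong (2024) account for this increase with an estimated bias correction. Bian et al. (2025) instead multiply the objective by a deterministic factor. They prove that their criterion, MIC, is consistent for finitely many nested models that are smooth, identifiable and compactly parametrized. Their penalty may diverge arbitrarily slowly. The version MIC2, which charges $\log n$ per parameter, therefore seems to leave ample room for weakening these assumptions.

Finite mixtures are the classical test case, and for the likelihood there is indeed room. Hartigan (1985) found that the likelihood ratio statistic for one superfluous Gaussian component diverges when its location is unrestricted. Building on Bickel & Chernoff (1993), Liu & Shao (2004) proved that the rate is only $\log\log n$ and obtained a Gumbel limit; see also Azaïs et al. (2006). Gassiat & van Handel (2013) proved that BIC is strongly consistent for Gaussian mixtures whose locations range over a growing interval of radius $o(\sqrt{\log n})$.

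For score matching, Koehler et al. (2023) related losses of efficiency to the isoperimetry of the true PDF. Ghosh et al. (2025) bounded the Fisher divergence of the estimator over Gaussian mixtures by a power of $\log n$ divided by $n$. These results do not decide whether a penalty of order $\log n$ suffices. To our knowledge, the analogue of Hartigan's problem for score matching has not been solved.

We solve it for univariate mixtures of exponential tilts of the Baker PDF, which is the main example of Bian et al. (2025). The scale and shape are known and the data are independent. The true order and the number of superfluous components are arbitrary but fixed. We obtain the exact minimal penalty for every rate at which the location range may grow. For a fixed range, all the factors allowed by Bian et al. remain consistent. For an unrestricted range, every constant multiple of the MIC2 penalty fails, even when the data are standard normal. Overfitted mixtures are not identifiable, so these results limit extensions of their theorem without contradicting it.

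Section 2 describes the criterion and the models, Section 3 states the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 The Criterion and the Models

### 2.1 GIC and MIC

For a smooth positive PDF $q$ on $\mathbb R$, let
$$W(x,q)=-\{(\log q)'(x)\}^2-2(\log q)''(x).$$
The Fisher divergence is $D_F(p\|q)=E_p\{(\log p)'-(\log q)'\}^2$. Given data $x_1,\dots,x_n$ and nested models $M_1,\dots,M_K$, put
$$GIC(M_k)=\sup_{q\in M_k}\frac1n\sum_{i=1}^nW(x_i,q),\qquad MIC(k)=C(n,k)\,GIC(M_k),$$
where $C(n,k)>0$ is deterministic. Let $\hat k$ be a maximizer of $MIC(k)$. Theorem 1 of Bian et al. (2025) gives consistency for regular models whenever
$$C(n,k)\to1,\qquad n\log\{C(n,k)/C(n,k')\}\to\infty\quad(k<k').\tag{2.1}$$
The main examples have the form
$$C(n,k)=\exp\{-a_n\#(M_k)/n\},\qquad 0\le a_n=o(n),\tag{2.2}$$
where $\#(M_k)$ is the number of free parameters. MIC1 has $a_n=2$ and MIC2 has $a_n=\log n$.

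### 2.2 Mixtures of Tilted Baker PDFs

Let $\varphi$ be the standard normal PDF and let $\rho(x)=(1+x^2/\alpha)^{-\kappa}$, with $\alpha>0$ and $\kappa\ge0$ known. After rescaling, the PDF of Baker (2022) is proportional to $\rho\varphi$. The model $M_k$ consists of the PDFs
$$q(x)\propto\rho(x)\varphi(x)Q(x),\qquad Q(x)=\sum_{j=1}^kw_je^{\theta_jx},\qquad w_j\ge0,\quad|\theta_j|\le T_n,$$
with $Q\ne0$. We call the $\theta_j$ locations. A common factor in the weights is irrelevant, so $\#(M_k)=2k-1$.

For $\kappa=0$ these are the mixtures of $N(\theta_j,1)$ distributions. For general $\kappa$ the normalizing constant has no elementary expression.

**Assumption 1.** $K$ is fixed. The data are independent with the fixed PDF $p=\rho\varphi Q_*$, where $Q_*(x)=\sum_{j=1}^{k_0}\pi_je^{\mu_jx}$, $\pi_j>0$, $\mu_1<\dots<\mu_{k_0}$ and $k_0\le K$.

**Assumption 2.** $T_n\in(0,\infty]$ is deterministic and $T_n\to\infty$. The choice $T_n\equiv\infty$ is allowed.

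Write $H=E_p\{(\log p)'\}^2=E_pW(x,p)>0$.

## 3 The Minimal Penalty

### 3.1 The Gain from Superfluous Components

Define
$$G_k=n\,GIC(M_k)-\sum_{i=1}^nW(x_i,p),\qquad \tau_n=\min\Big\{T_n,\sqrt{\tfrac12\log n}\Big\},\qquad c_n=\log\frac{\tau_n}{2\pi\log\tau_n}.$$
Let $\zeta_1>\zeta_2>\cdots$ be the points of a Poisson process on $\mathbb R$ with intensity $e^{-y}dy$.

**Proposition 1.** *Under Assumptions 1–2, jointly for $r=0,\dots,K-k_0$,*
$$\frac{G_{k_0+r}}{2\tau_n^2}-rc_n\xrightarrow{dist}\zeta_1+\dots+\zeta_r.$$

The heuristic is as follows. A light component at a remote location $\theta$ acts mainly on observations near $2\theta$. Its contribution to the likelihood ratio statistic is about $\xi(\theta)_+^2$, where $\xi$ is a stationary Gaussian process. This approximation, and its cut-off at $\sqrt{\frac12\log n}$, go back to Bickel & Chernoff (1993) and Liu & Shao (2004). Score matching differentiates in $x$, which changes the contribution to $\theta^2\xi(\theta)_+^2$. The maximum is therefore driven to the cut-off, where the Gaussian approximation ends. Much of the proof consists of controlling the components beyond it.

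### 3.2 Consistency of MIC

**Theorem 1.** *Suppose that Assumptions 1–2 hold and that $C(n,k)\to1$ for each $k$.*

*(1) $\hat k\to k_0$ in probability if and only if, for every $r=1,\dots,K-k_0$,*
$$\frac{H}{2\tau_n^2}\,n\log\frac{C(n,k_0)}{C(n,k_0+r)}-rc_n\to+\infty.\tag{3.1}$$

*(2) If the factor has the form (2.2) and $Ha_n/\tau_n^2-c_n\to y\in[-\infty,\infty]$, then*
$$\hat k-k_0\xrightarrow{dist}\min\{N,K-k_0\},$$
*where $N$ is Poisson with mean $e^{-y}$. Here $N=0$ if $y=\infty$, and $N=\infty$ if $y=-\infty$.*

The first corollary gives the minimal penalty when there is no prior bound on the locations.

**Corollary 1.** *Under Assumption 1, let $k_0<K$ and $T_n\ge\sqrt{\frac12\log n}$. The factor (2.2) is consistent if and only if*
$$a_n=\frac{\log n}{4H}\,(\log\log n-2\log\log\log n+\omega_n)\quad\text{with }\omega_n\to\infty.$$
*If $a_n=O(\log n)$, as for MIC1 and MIC2, then $P(\hat k=K)\to1$.*

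The second shows how far compactness can be relaxed.

**Corollary 2.** *Under Assumption 1, let $k_0<K$.*

*(1) If $T_n\equiv T$ with $\max_j|\mu_j|\le T<\infty$, every factor satisfying (2.1) is consistent. If $T_n\to\infty$, some factor satisfying (2.1) has $P(\hat k=K)\to1$.*

*(2) Let $T_n\to\infty$. MIC2 is consistent if $\limsup T_n^2\log\log n/\log n<2H$. It has $P(\hat k=K)\to1$ if $\liminf T_n^2\log\log n/\log n>2H$.*

The proof of Proposition 1 also describes the overfitted estimate.

**Corollary 3.** *Under Assumptions 1–2, let $1\le r\le K-k_0$, and let $\hat q\in M_{k_0+r}$ attain $GIC(M_{k_0+r})$ to within $1/n$. Then $r$ of its locations have modulus $(1+o_p(1))\tau_n$, and*
$$nD_F(p\|\hat q)=(2r+o_p(1))\,\tau_n^2\log\tau_n.$$

### 3.3 Comparison with Other Methods

**Remark 1.** Take $\kappa=0$, $k_0<K$, and an increasing sequence $T_n$ with $\log n/\log\log n\ll T_n^2\ll\log n$. BIC is then strongly consistent (Gassiat & van Handel 2013, Proposition 3.7 of the arXiv version). On exactly the same models, MIC2 selects $M_K$ with probability tending to one.

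**Remark 2.** For $\kappa=0$, maximizing GIC amounts to minimizing Stein's unbiased risk estimate, and $D_F$ is the empirical Bayes regret (Ghosh et al. 2025). By Corollary 3, fitting a prior with $r\ge1$ superfluous atoms and unrestricted locations incurs regret $(r/2+o_p(1))\log n\log\log n/n$.

## 4 Conclusion

For the mixtures studied here, MIC2 remains consistent up to a location range of order $\sqrt{\log n/\log\log n}$ and no further. The low cost of its penalty can still be kept. By Theorem 1, the choice $a_n=(\log n)^2$ is consistent under Assumption 1 with unrestricted locations, and it requires no knowledge of $H$.

The results are asymptotic and involve iterated logarithms, so they should not be read as approximations at moderate sample sizes. We have not treated unknown scale, multivariate data or dependent data.

## A Appendix

### A.1 Notation and Tools

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. Positive constants $C,c$ depend only on $p$, $\rho$ and $K$, and may change from line to line. Put
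$$b=\sqrt{2\log n},\qquad \ell=\log b,\qquad \tau=\tau_n.$$
The symbol $\epsilon_n$ denotes a deterministic sequence, also allowed to change, that is eventually smaller than every negative power of $b$. Inner products and norms carry a factor $n$:
$$\langle f,g\rangle=n\int fgp,\qquad\|f\|^2=\langle f,f\rangle,\qquad\nu(g)=\sum_ig(x_i)-n\int gp.$$

The function $M_*=Q_*'/Q_*$ and its derivative are bounded, and $s=p'/p=-x+O(1)$. Hence
$$I=\{x:np(x)\ge b^{-10}\}$$
is an interval with endpoints $\pm b+O(1)$, and $n\int_{I^c}p\le Cb^{-11}$. W.h.p. all observations lie in $I$, and we work on this event. For a suitable $C_1$, we have $np\ge e^b$ on $I_0=[-b+C_1,b-C_1]$. Separating the cases $|x-z|\ge\ell$ and $|x-z|<\ell$ gives, uniformly in $|z|\le b-2\ell+C$,
$$\sup_{x\in I}\frac{e^{-(x-z)^2/5}}{\sqrt{np(x)}}\le\epsilon_n,\qquad\int_{I^c}e^{-(x-z)^2/5}dx\le\epsilon_n.\tag{A.1}$$

For a candidate $Q$, set $h=Q/Q_*$ and $m=h'/h$. With $Am=-m'-sm$, we have $W(x,q)-W(x,p)=2Am-m^2$. Thus $G_k$ is the supremum over $M_k$ of
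$$S(m)=\sum_i(2Am-m^2)(x_i).$$
Since $(Am)p=-(mp)'$, every smooth $m$ with $|m|\le Cb$ on $I$ satisfies
$$S(m)=\nu\{(2Am-m^2)1_I\}-\|m1_I\|^2+O(b^{-9}).\tag{A.2}$$

**Lemma 1.** *Let the functions of a class $\mathcal G$ be given by one fixed formula in $x$ and finitely many real parameters, built from arithmetic operations, $\exp$ and $\log$, and possibly multiplied by $1_I$. Let $F$ be an envelope of $\mathcal G$. Then*
$$E\sup_{\mathcal G}|\nu(g)|^2\le C\|F\|^2,\qquad E\sup_{\mathcal G}|\nu(g)|^\gamma\le C_\gamma(\|F\|+\sup F)^\gamma\quad(\gamma\ge2).$$
*The constants depend only on the formula and on $\gamma$.*

*Proof.* The real exponential field is o-minimal (Wilkie 1996), and definable families in an o-minimal structure are VC classes (Laskowski 1992). So $\mathcal G$ is VC-subgraph, with index bounded in terms of the formula. Continuity in the parameters ensures measurability. Theorems 2.6.7 and 2.14.1 of van der Vaart & Wellner (1996) give
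$$E\sup|\nu(g)|^\gamma\le C_\gamma E\Big\{\sum_iF(x_i)^2\Big\}^{\gamma/2}.$$
Apply Rosenthal's inequality. ∎

All classes below are of this type, with normalizing scalars treated as further parameters. In particular,
$$|g|\le\delta/\sqrt{np}\ \text{ on }I\text{ for all }g\in\mathcal G\quad\Longrightarrow\quad\sup_{\mathcal G}|\nu(g1_I)|=O_p(\delta\sqrt b).\tag{A.3}$$

**Lemma 2.** *Let $U$ be a real linear combination of at most $N$ functions $e^{\theta x}$ with $|\theta|\le R$, where $R\ge1$. For $i=0,1,2$ and all $x$,*
$$|U^{(i)}(x)|\le e^{C_NR(1+|x|)}\Big(\int_{-1}^1U^2\Big)^{1/2}.$$

*Proof.* The function $U(\cdot/R)$ solves a monic linear differential equation of order $N$ with constant coefficients bounded by $2^N$. By compactness of the coefficient set, the initial data of any such solution are bounded by a constant times its $L^2[-1,1]$ norm. Apply Gronwall's inequality and rescale. ∎

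We also need the shape of a remote component. For large $|\theta|$, define
$$u_\theta=e^{\theta x}/Q_*,\qquad e_\theta=u_\theta'/\|u_\theta'\|.$$
Since $u_\theta'=(\theta-M_*)u_\theta$, the function $e_\theta$ has the sign of $\theta$. Put $z_\theta=2\theta-\mu_{k_0}$ for $\theta>0$, and $z_\theta=2\theta-\mu_1$ for $\theta<0$.

For $\theta>0$, the function $e_\theta\sqrt{np}$ is proportional to $\sqrt{\varphi(x-z_\theta)}\,\chi(x)$, where
$$\chi(x)=\Big(1-\frac{M_*(x)}\theta\Big)\Big\{\frac{\rho(x)}{\rho(z_\theta)}\cdot\frac{\pi_{k_0}e^{\mu_{k_0}x}}{Q_*(x)}\Big\}^{1/2}.$$
For $|x-z_\theta|\le\theta/2$ we have $|\chi-1|\le C(1+|x-z_\theta|)/\theta$. Everywhere, $\chi\le C(1+|x-z_\theta|)^\kappa$. Normalizing, and arguing symmetrically for $\theta<0$, gives
$$\Big||e_\theta|\sqrt{np}-\sqrt{\varphi(x-z_\theta)}\Big|\le\frac C{|\theta|}e^{-(x-z_\theta)^2/5}.\tag{A.4}$$
Consequently,
$$|\langle e_\theta,e_{\theta'}\rangle|\le Ce^{-c(\theta-\theta')^2}.\tag{A.5}$$
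If $\theta$ and $\theta'$ have the same sign, this inner product is positive and equals $e^{-(\theta-\theta')^2/2}+O(|\theta|^{-1}+|\theta'|^{-1})$.

### A.2 Reduction to a Quadratic Problem

Call $Q$ *reduced* if all its locations satisfy $|\theta_j|\le C_0b$, where $C_0=4\cdot5^K$.

**Lemma 3.** *The supremum defining $G_k$ may be restricted to reduced $Q$. W.h.p., $G_k\le-cn$ for all $k<k_0$, and every reduced $Q$ with $S(m)\ge0$ satisfies*
$$|m|\le b^C/\sqrt{np}\quad\text{on }I.\tag{A.6}$$

*Proof.* Fix $x\in I$ and let $\tilde x=x-(\log\rho)'(x)$, so that $|\tilde x|\le2b$. Let $\vartheta$ take the value $\theta_j$ with probability $w_je^{\theta_jx}/Q(x)$. Direct differentiation (compare Ghosh et al. 2025, Remark 2) gives
$$W(x,q)=2-2(\log\rho)''(x)-\Psi,\qquad\Psi=2E(\vartheta-\tilde x)^2-\{E(\vartheta-\tilde x)\}^2.$$
The quantity $\Psi$ is concave in the law of $\vartheta$, and lies between $E(\vartheta-\tilde x)^2$ and twice that value.

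Choose $D\in\{4\cdot5^ib:0\le i\le K\}$ such that no $|\theta_j|$ lies in $(D,5D]$. The components with $|\theta_j|\le D$ alone give $\Psi\le4.5D^2$. The others alone give $\Psi\ge(4.5D)^2$. By concavity, deleting the latter does not decrease $W$ anywhere on $I$. If no component would remain, replace $Q$ by $1$, for which $\Psi\le4b^2$. This proves the first claim.

For reduced $Q$, we have $\operatorname{Re}Q(x+iy)\ge Q(x)/2$ when $|y|\le1/(C_0b)$, and likewise for $Q_*$. So $m$ is analytic and bounded by $Cb$ in this strip. Let $x\in I$ and $J=[x,x+1/(4C_0b)]$. The Taylor polynomial $P$ of $m$ at $x$, of degree $N=\lceil b^2\rceil$, satisfies $|m-P|+|m'-P'|\le1/n$ on $J$. The Nikolskii and Markov inequalities state that
$$\sup_JP^2\le\frac{(N+1)^2}{|J|}\int_JP^2,\qquad\sup_J|P'|\le\frac{2N^2}{|J|}\sup_J|P|.$$
As $p$ varies by a bounded factor on $J$, it follows that
$$(|m|+|m'|)\sqrt{np}\le b^C(\|m\|+1)\quad\text{on }I.\tag{A.7}$$
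Apply (A.3) to $(2Am-m^2)/(\|m\|+1)$, and note that $\|m1_{I^c}\|=o(1)$. By (A.2), w.h.p. all reduced $Q$ satisfy
$$S(m)\le b^C(\|m\|+1)-\|m\|^2.\tag{A.8}$$
So $S(m)\ge0$ forces $\|m\|\le b^C$, and (A.7) gives (A.6).

Finally, consider the matrix with entries $Q\{(i+j)/(2k_0)\}$, $0\le i,j<k_0$. It is singular when $Q$ has fewer than $k_0$ terms, and positive definite when $Q=Q_*$. Hence
$$\sup_{[-1,1]}|Q/Q_*-1|\ge c\quad\text{whenever }Q\text{ has fewer than }k_0\text{ terms}.\tag{A.9}$$
Scale such a $Q$ so that $h(0)=1$. Since $\log h(x)=\int_0^xm$, we get $\|m\|^2\ge cn$. Now (A.8) gives $G_k\le-cn$. ∎

Call a reduced $Q$ *local* if it satisfies (A.6), and scale it so that $h(0)=1$. This is a deterministic class. Since $G_k\ge0$ for $k\ge k_0$, only local $Q$ matter for these orders.

For each local $Q$, choose $R\in\{(\log\log\tau)^{2^i}:0\le i\le K\}$ such that no $|\theta_j|$ lies in $(R,R^2]$. Uniformly in this choice, $R\to\infty$ and $e^{CR^2}=\tau^{o(1)}$. Call a component

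- *near* if $|\theta_j|\le R$;
- *middle* if $R^2<|\theta_j|\le b/2-\ell$;
- *edge* if $|\theta_j|>b/2-\ell$.

Let $Q_{\rm near}$ be the sum of the near terms. Then
$$h=1+u_0+\sum_{\rm middle}u_j+\sum_{\rm edge}u_j,\qquad u_0=Q_{\rm near}/Q_*-1,\qquad u_j=w_ju_{\theta_j}\ge0.$$

**Lemma 4.** *The following hold uniformly over local $Q$.*

*(1) There are at least $k_0$ near components.*

*(2) For $j=0$ with $z_j=0$, and for middle $j$ with $z_j=z_{\theta_j}$,*
$$(|u_j|+|u_j'|+|u_j''|)\sqrt{np}\le b^Ce^{-(x-z_j)^2/5}\quad\text{on }\mathbb R.\tag{A.10}$$
*Also, $|u_0'|\le n^{-1/2+o(1)}$ on $I$.*

*(3) For an edge component of sign $\pm$, $\min(1,u_j)\le n^{-1+o(1)}e^{\pm bx/2}$ on $I$.*

*Proof.* We have $p(t)\ge cp(x)$ for $t$ between $0$ and $x$. Integrating (A.6) therefore gives $|h-1|\le b^C/\sqrt{np}$ on $I_0$. In particular, $\eta_1=\sup_{[-2,2]}|h-1|\le b^Cn^{-1/2}$.

Let $\eta=\sup_{[-1,1]}|u_0|$. Lemma 2, applied to $Q_{\rm near}-Q_*$, gives $|u_0^{(i)}|\le\eta e^{CR(1+|x|)}$ for $i\le2$. Every other $u_j$ is at most $|h-1|+|u_0|$, and its logarithmic derivative has constant sign and modulus at least $R^2-C$. Comparing its values on $[-1,1]$ with its value at $2$ or $-2$, we obtain
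$$\eta\le\eta_1+Ke^{C-R^2}(\eta_1+\eta e^{3CR}).$$
Thus $\eta\le2\eta_1$. This proves the claims about $u_0$, and (A.9) gives (1).

It follows that every middle or edge $u_j$ satisfies $u_j\le b^C/\sqrt{np}\le1$ on $I_0$. For middle $j$, evaluate this at $z_j\in I_0$ and use (A.4) to get $\|u_j'\|\le b^C$. Then (A.4) gives (A.10), because $u_j\le|u_j'|$ and $|u_j''|\le Cb^2u_j$.

For a positive edge component, $(\log u_j)'\ge b/2-\ell-C$ and $u_j(b-C_1)\le1$. Since $b^2/2=\log n$, this gives (3). Negative components are symmetric. ∎

Put
$$h_0=1+u_0+\sum_{\rm middle}u_j,\qquad m_0=h_0'/h_0,\qquad v=h_0',\qquad\mathcal L(v)=2\sum_iAv(x_i)-\|v\|^2.$$

**Lemma 5.** *Uniformly over all $h_0$ of this form that satisfy (A.10) with a fixed $C$, we have $S(m_0)=\mathcal L(v)+o_p(1)$ and $\|m_01_I\|^2=\|v\|^2+o(1)$.*

*Proof.* By (A.1) and (A.10), each of $|h_0-1|$, $|v|$ and $|v'|$ is at most $\min(\epsilon_n,b^C/\sqrt{np})$ on $I$. Also $\|v\|\le b^C$ and $\|v1_{I^c}\|\le\epsilon_n$. Hence
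$$|m_0-v|+|m_0'-v'|+m_0^2\le\epsilon_n/\sqrt{np}\quad\text{on }I,$$
which gives the second claim.

Now $S(m_0)=2\sum_iAv(x_i)+\sum_ig(x_i)$, where $g=\{2A(m_0-v)-m_0^2\}1_I$. By (A.3), $\nu(g)=o_p(1)$ uniformly. Integration by parts gives $n\int gp=-\|m_01_I\|^2+o(1)$. ∎

Edge components cannot be linearized in this way. The next lemma shows that their total gain is nevertheless $o_p(b^2\ell)$.

**Lemma 6.** *W.h.p., every local $Q$ satisfies $S(m)\le S(m_0)+Cb^2\sqrt\ell$.*

*Proof.* Let
$$m_1=m-m_0=\sum_{\rm edge}\frac{u_j}h(\theta_j-M_*-m_0),\qquad f_j=b\min(1,u_j)1_I,\qquad f=\sum_{\rm edge}f_j.$$
Each edge location has modulus of order $b$. At any $x\in I$, Lemma 4(3) shows that the edge components of one of the two signs are at most $n^{-1+o(1)}$. Therefore, on $I$,
$$cf-n^{-1+o(1)}\le|m_1|\le Cf,\qquad|m_1'|\le Cbf.\tag{A.11}$$
With (A.6) and (A.10), this also gives $f\le b^C/\sqrt{np}$. We bound the last two terms of
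$$S(m)=S(m_0)+S(m_1)-2\sum_i(m_0m_1)(x_i).$$

*Step 1: the cross term.* Let $x\in I$ with $x\ge0$. Positive middle components have $u_j'\ge0$. Negative ones have $|u_j'(x)|\le Cbu_j(0)\le b^Cn^{-1/2}$. By Lemma 4,
$$-n^{-1/2+o(1)}\le m_0\le b^C/\sqrt{np},\qquad-n^{-1+o(1)}\le m_1\le n^{-1+o(1)}e^{bx/2}.$$
Together with the symmetric bounds for $x\le0$, these yield
$$-m_0m_1\le n^{-3/2+o(1)}(e^{b|x|/2}+p^{-1/2})\quad\text{on }I.$$
The right side, summed over the sample, has expectation at most $n^{-1/4+o(1)}$. So the cross term is bounded above by $o_p(1)$, uniformly.

*Step 2: a small set of envelopes.* Consider a positive edge component. For $x\le b/2$, Lemma 4(3) gives
$$f_j\sqrt{np}\le n^{-1/2+o(1)}e^{bx/2-x^2/4}\le n^{-1/9}.$$
Let $x_+$ be the right endpoint of $I$, and put $\beta=x_+-\mu_{k_0}$ and $t=x_+-x$. On $[b/2,x_+]$,
$$\sqrt{np}\asymp b^{-5}e^{\beta t/2-t^2/4},\qquad u_j\asymp w_je^{(\theta_j-\mu_{k_0})x}.$$
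On this interval, $f_j\sqrt{np}$ is therefore within bounded factors of a multiple of
$$F_{t_0,d}(t)=\exp\{-\tfrac12\beta(t_0-t)_+-d(t-t_0)_+-t^2/4\}.$$
Here $d=\theta_j-\mu_{k_0}-\beta/2\in[-2\ell,Cb]$. The number $t_0$ is the value of $t$ at which $w_je^{(\theta_j-\mu_{k_0})x}=1$, or $0$ if that value is negative. For $t<t_0$ we have $f_j\asymp b$, so the bound $f_j\sqrt{np}\le b^C$ forces $t_0\le C\ell/b$.

Round $t_0$ down to a multiple of $1/b$. This changes $F_{t_0,d}$ by a bounded factor. Then round $d$ down, to a power of $2$ if $d\ge1$ and to a multiple of $1/\ell$ otherwise. This increases the function, and it increases its $L^2(dt)$ norm by at most a bounded factor. Indeed, for $d\ge1$ the integral of its square over $t>t_0$ is of order $1/d$. For $d<1$, at least half of that integral comes from $t\le10\ell$, where rounding changes the function by a bounded factor.

Negative components are symmetric. Hence there is a deterministic set of at most $C\ell^3$ functions $\bar F\ge0$ with $\|\bar F\|=1$, such that each $f_j$ satisfies, for one of them,
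$$f_j\le C\|f_j\|\bar F+n^{-1/9}1_I/\sqrt{np}.$$

*Step 3: the gain.* Sort the local $Q$ by the envelopes of their edge components, and by the least $D\in\{b,2b,4b,\dots\}$ with $\|f\|\le D$. Since $\|f\|\le b^C$, there are at most $\ell^C$ classes. By (A.11), in each class the functions $g=(2Am_1-m_1^2)1_I$ have an envelope $F$ with $\|F\|\le CbD$ and $\sup F\le Cb^2\le CbD$.

Apply Lemma 1 with a sufficiently large fixed $\gamma$, followed by Markov's inequality and a union bound. W.h.p., $|\nu(g)|\le\ell^{1/4}bD$ in every class. By (A.2) and (A.11),
$$S(m_1)\le\ell^{1/4}b\,(b+2\|f\|)-c\|f\|^2+o(1)\le Cb^2\sqrt\ell.\qquad∎$$

### A.3 Extremes of the Linear Term

Let
$$\Theta_n=\{\theta:\log\log\tau\le|\theta|\le\min(T_n,b/2-\ell)\},\qquad Y(\theta)=\sum_iAe_\theta(x_i)=\nu(Ae_\theta).$$
The outer radius of $\Theta_n$ is $\tau-O(\log\tau)$.

**Lemma 7.** *On a suitable probability space there are variables $(\zeta_{n1},\dots,\zeta_{nK})$, converging in distribution to $(\zeta_1,\dots,\zeta_K)$, for which the following hold. For $r\le K$, write $V_r=2\tau^2(rc_n+\zeta_{n1}+\dots+\zeta_{nr})$.*

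*(1) Uniformly on $\Theta_n$, $Y(\theta)^2\le2\theta^2\log\tau+o_p(\tau^2\log\tau)$.*

*(2) Uniformly over $\theta_1,\dots,\theta_r\in\Theta_n$ at mutual distances at least $1$, $\sum_jY(\theta_j)_+^2\le V_r+o_p(\tau^2)$.*

*(3) W.h.p. there are $\theta_1,\dots,\theta_r\in\Theta_n$ at mutual distances at least $\sqrt\tau$, with $Y(\theta_j)>0$ and $\sum_jY(\theta_j)^2=V_r+o_p(\tau^2)$.*

*Proof. Step 1: Gaussian approximation.* Put $\psi_z=\{\varphi(x-z)/(np)\}^{1/2}$. We have $Ae_\theta=\{x-\theta+O(1)\}e_\theta$, so (A.4) gives
$$\big|Ae_\theta-|\theta|\psi_{z_\theta}\big|\le Ce^{-(x-z_\theta)^2/6}/\sqrt{np}.$$
Apply the second-moment bound of Lemma 1 on each of $O(\tau)$ unit intervals of $\theta$. This gives, uniformly,
$$Y(\theta)=|\theta|\,\nu(\psi_{z_\theta})+O_p(\sqrt\tau).$$

Let $F_p$ be the distribution function of $p$. By Komlós et al. (1975), there is a Brownian bridge $B_n$ with
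$$\sup_x|\nu(1_{(-\infty,x]})-\sqrt nB_n(F_p(x))|=O_p(\log n).$$
By (A.1), the total variation of $\psi_z1_I$ and the integral $n\int_{I^c}\psi_zp$ are at most $\epsilon_n$ for $z=z_\theta$. Integrate by parts and represent the bridge through a white noise $\mathcal N$ on $\mathbb R$. Uniformly,
$$\nu(\psi_z)=\int_I\sqrt{\varphi(x-z)}\,d\mathcal N-\int_I\sqrt{\varphi(x-z)p(x)}\,dx\int\sqrt p\,d\mathcal N+O_p(\epsilon_n).$$
The second term is $O_p(1)e^{-cz^2}$.

Let $\mathcal N^\pm$ agree with $\mathcal N$ on $\{\pm x>0\}$, and with a fresh independent noise on the other half-line. The processes
$$\xi^\pm(t)=\int\sqrt{\varphi(x\mp2t)}\,d\mathcal N^\pm$$
are independent, stationary and Gaussian, with covariance $e^{-t^2/2}$. The first term above differs from $\xi^\pm(|z|/2)$, where $\pm$ is the sign of $z$, by a Gaussian process $Z(z)$ with $E(Z^2+Z'^2)\le\epsilon_n+Ce^{-cz^2}$. The inequality $\sup Z^2\le2\int(Z^2+Z'^2)$ on unit intervals gives $\sup|zZ(z)|=O_p(1)$.

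By Rice's formula,
$$P\Big(\max_{[0,1]}\xi^\pm>u\Big)\le e^{-u^2/2}\qquad(u\ge0).\tag{A.12}$$
Hence $\max_{[0,2\tau]}|\xi^\pm|^2\le(2+o_p(1))\log\tau$. Writing $t_\theta=|z_\theta|/2=|\theta|+O(1)$, we conclude that
$$Y(\theta)=t_\theta\,\xi^\pm(t_\theta)+O_p(\sqrt\tau)$$
uniformly. This proves (1). It also shows that, uniformly,
$$\frac{Y(\theta)_+^2}{2\tau^2}-c_n=\Xi^\pm(t_\theta)+o_p(1),\qquad\text{where }\ \Xi^\pm(t)=\frac{t^2\xi^\pm(t)_+^2}{2\tau^2}-c_n.$$

*Step 2: the Poisson limit.* Put $L=\tau/(2\log\tau)$, so that $c_n=\log(L/\pi)$. Fix $y\in\mathbb R$ and $B>0$. By (A.12) and the inequality $\tau^2/i^2\ge1+2(\tau-i)/\tau$,
$$P\Big(\max_{[0,\tau-BL]}\Xi^\pm>y\Big)\le\sum_{1\le i\le\tau-BL+1}e^{-(c_n+y)\tau^2/i^2}\le Ce^{-y-B/2}.\tag{A.13}$$
Likewise, $\Xi^\pm$ exceeds $y$ somewhere within $C\log\tau$ of $\tau$ with probability $O(L^{-1}\log\tau)=o(1)$.

We use the Poisson theorem for high local maxima (Leadbetter et al. 1983, Section 9.5). For the present covariance it reads as follows. As $t$ runs over the local maxima of $\xi^\pm$, the points
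$$(\omega,z)=\Big(\frac{\tau-t}L,\ \frac{\xi^\pm(t)_+^2}2-\log\frac L{2\pi}\Big)$$
converge, on each set $[0,B]\times[z',\infty)$, to a Poisson process with intensity $d\omega\,e^{-z}dz$.

At these points, $\Xi^\pm(t)=z-\omega-\log2+o_p(1)$. Let $B\to\infty$ and use (A.13). The values of $\Xi^\pm$ at the local maxima of $\xi^\pm$ in $(0,\tau)$, pooled over both signs, then converge to a Poisson process. Its mean number of points above $y$ is
$$2\int_0^\infty e^{-y-\omega-\log2}\,d\omega=e^{-y}.$$

Let $\zeta_{nj}$ be the $j$th largest of these values. W.h.p. the $K$ largest occur in $[\tau/2,\tau-C\log\tau]$, so they correspond to points of $\Theta_n$. Their limiting positions $\omega$ are distinct and $L\gg\sqrt\tau$. This proves (3).

*Step 3: separated points.* If $t\le\tau+C$ and $\Xi^\pm(t)>y$, then $\xi^\pm(t)>u_n$ for a deterministic level with $u_n^2\sim2\log\tau$. An excursion above $u_n$ of length at least $1/2$ covers two consecutive points of $\frac14\mathbb Z$. The probability that this happens in $[0,2\tau]$ is at most
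$$C\tau\exp\{-u_n^2/(1+e^{-1/32})\}\to0.$$
So, w.h.p., points $t_{\theta_j}$ with $\Xi^\pm>y$ that come from $1$-separated locations lie in distinct excursions. Moving each to the top of its excursion lowers $\Xi^\pm$ by at most $o_p(1)$. By Step 2, these tops lie in $(0,\tau)$ w.h.p. The remaining points have $\Xi^\pm\le y$. Hence (2) holds on the event $\{\zeta_{nK}>y\}$, whose limiting probability tends to one as $y\to-\infty$. ∎

### A.4 Proof of Proposition 1

We show that $G_{k_0+r}=V_r+o_p(\tau^2)$ for each $r$.

*Lower bound.* For $r=0$, use $G_{k_0}\ge0$. For $r\ge1$, take the locations of Lemma 7(3). Set $Q=Q_*+\sum_{j\le r}w_je^{\theta_jx}$, with weights chosen so that $v=h'=\sum_jY(\theta_j)e_{\theta_j}$. This defines a member of $M_{k_0+r}$. W.h.p. $Y(\theta_j)\le b^2$, so (A.4) gives (A.10) with $u_0=0$. By Lemma 5 and (A.5),
$$S(m)=\sum_jY(\theta_j)^2+o_p(1)=V_r+o_p(\tau^2).$$

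*Upper bound.* Let $Q$ be local with at most $k_0+r$ components. By Lemma 4(1), at most $r$ of them are middle or edge. Write
$$v=v_0+\sum_{j=1}^{r'}\lambda_je_{\theta_j},\qquad v_0=u_0',\quad\lambda_j\ge0,$$
where $r'\le r$ is the number of middle components.

The function $Q_*^2v_0$ is an exponential sum with at most $K^2$ terms, whose exponents are bounded by $2R$. Lemma 2 gives
$$|v_0|+|v_0'|\le n^{-1/2}\|v_0\|e^{CR(1+|x|)}.$$
So the class of functions $Av_0/\|v_0\|$ has an envelope of norm $\tau^{o(1)}$. These functions have mean zero, and Lemma 1 shows that, w.h.p., $|\sum_iAv_0(x_i)|\le\sqrt\tau\,\|v_0\|$ uniformly. Since $|\theta_j|>R^2$, the same bound and (A.4) give $|\langle v_0,e_{\theta_j}\rangle|\le e^{-c\theta_j^2}\|v_0\|$.

Put $\delta=C\exp(-c\min_j\theta_j^2)=o(1)$. Using (A.5) for pairs of opposite sign,
$$\|v\|^2\ge(1-\delta)\Big(\|v_0\|^2+\sum_j\lambda_j^2\Big)+2\sum_{i<j,\ \theta_i\theta_j>0}\lambda_i\lambda_j\langle e_{\theta_i},e_{\theta_j}\rangle.\tag{A.14}$$
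The last sum is nonnegative. Maximizing separately over $\|v_0\|$ and the $\lambda_j$ yields
$$\mathcal L(v)\le(1-\delta)^{-1}\Big\{\tau+\sum_{j=1}^{r'}Y(\theta_j)_+^2\Big\}.\tag{A.15}$$

If $r=0$, then $m=m_0$ and $r'=0$, so Lemma 5 gives $G_{k_0}=O_p(\tau)$. For $r\ge1$ there are four cases. In the last three there is no edge component, so $S(m)=\mathcal L(v)+o_p(1)$.

(a) Suppose that $r'<r$. An edge component can occur only if $\tau\ge b/2-\ell$, and then $b^2\sqrt\ell=o(\tau^2\log\tau)$. Lemmas 5, 6 and 7(1), with (A.15), give
$$S(m)\le(2r-2+o_p(1))\tau^2\log\tau.$$

(b) Suppose that $r'=r$ and some $|\theta_j|\le\tau/2$. Then (A.15) and Lemma 7(1) give
$$S(m)\le(2r-\tfrac32+o_p(1))\tau^2\log\tau.$$

(c) Suppose that $r'=r$, all $|\theta_j|>\tau/2$, and two locations, say $\theta_1$ and $\theta_2$, are within distance $1$. Then $\langle e_{\theta_1},e_{\theta_2}\rangle\ge1/2$. Keep this term in (A.14), and use $\lambda_1^2+\lambda_1\lambda_2+\lambda_2^2\ge\frac34(\lambda_1+\lambda_2)^2$. The pair then contributes at most $\frac43\sup Y^2$ to the braces in (A.15). Hence
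$$S(m)\le(2r-\tfrac43+o_p(1))\tau^2\log\tau.$$

(d) Otherwise the locations are $1$-separated and $\delta\le Ce^{-c\tau^2}$. By (A.15) and Lemma 7(2),
$$S(m)\le V_r+o_p(\tau^2).$$

Since $V_r=(2r+o_p(1))\tau^2\log\tau$, the bounds in (a)–(c) are below $V_r$ w.h.p. This proves the upper bound. The joint convergence follows from that of the $\zeta_{nj}$. ∎

### A.5 Proof of Theorem 1

We have $n^{-1}\sum_iW(x_i,p)=H+O_p(n^{-1/2})$. By Lemma 3, w.h.p. $GIC(M_k)\le H-c$ for all $k<k_0$. By Proposition 1, $GIC(M_k)\to H$ in probability for $k\ge k_0$. As $C(n,k)\to1$, it follows that $P(\hat k<k_0)\to0$.

For $k\ge k_0$ we have $G_k=O_p(b^3)$. Expanding the logarithm gives
$$n\log\frac{GIC(M_{k_0+r})}{GIC(M_{k_0})}=\frac{G_{k_0+r}-G_{k_0}}H+o_p(1).$$
Let $y_{nr}$ denote the left side of (3.1). Then
$$\frac H{2\tau^2}\,n\log\frac{MIC(k_0+r)}{MIC(k_0)}=\zeta_{n1}+\dots+\zeta_{nr}-y_{nr}+o_p(1).$$
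If $y_{nr}\to\infty$ for all $r\ge1$, these quantities are negative w.h.p. Otherwise, some $y_{nr}$ is bounded above along a subsequence. Since $\zeta_1+\dots+\zeta_r$ exceeds any fixed number with positive probability, consistency then fails. This proves (1).

Under (2.2), $y_{nr}=r(Ha_n/\tau^2-c_n)$. For finite $y$, the sum $\sum_{j\le r}(\zeta_j-y)$ almost surely has a unique maximizer over $0\le r\le K-k_0$. That maximizer is $\min\{N,K-k_0\}$, where $N=\#\{j:\zeta_j>y\}$ is Poisson with mean $e^{-y}$. For $y=\infty$ all increments in $r$ are negative w.h.p., and for $y=-\infty$ they are all positive w.h.p. This proves (2). ∎

### A.6 Proofs of Corollaries 1–3

*Corollary 1.* Here $\tau^2=\frac12\log n$ and
$$c_n=\tfrac12\log\log n-\log\log\log n-\log(\sqrt2\,\pi)+o(1).$$
Substitute these in Theorem 1. ∎

*Corollary 2.* The quantity $G_k$ is nondecreasing in the location range. For a fixed range and $k\ge k_0$, Proposition 1 therefore gives $0\le G_k=O_p(t_n^3)$ for every sequence $t_n\to\infty$. Hence $G_k=O_p(1)$. The bound for $k<k_0$ also persists by monotonicity. The expansion in Section A.5 now gives consistency under (2.1). If $T_n\to\infty$, the factor (2.2) with $a_n=\tau$ satisfies (2.1) and has $y=-\infty$. This proves (1).

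For MIC2, the quantity in Theorem 1(2) is $H\log n/\tau^2-c_n$. Under the first condition of (2), $H\log n/\tau^2\ge(\frac12+\eta)\log\log n$ for some $\eta>0$, while $c_n\le\frac12\log\log n$. Under the second, $H\log n/\tau^2\le(\frac12-\eta)\log\log n$, while $c_n\sim\frac12\log\log n$. So $y=\infty$ and $y=-\infty$, respectively. ∎

*Corollary 3.* W.h.p. $G_{k_0+r}-1>G_{k_0+r-1}\ge0$. The estimate is then reduced, since otherwise the deletion in Lemma 3 would produce an equally good member of $M_{k_0+r-1}$. So it is local, and it falls under case (d) of Section A.4. For any fixed $\eta>0$, the argument of case (b) also excludes a middle location with $|\theta_j|\le(1-\eta)\tau$. This proves the claim about the locations.

Put $\Lambda=\sum_iAv(x_i)/\|v\|$. Then
$$\mathcal L(v)=\Lambda^2-(\|v\|-\Lambda)^2=V_r+o_p(\tau^2),$$
and $\Lambda>0$ w.h.p. The bound (A.15) applies to every positive multiple of $v$, so $\Lambda^2\le V_r+o_p(\tau^2)$. Hence $\Lambda^2=V_r+o_p(\tau^2)$ and $\|v\|=\Lambda+o_p(\tau)$. Finally, Lemma 5 and the bound $\|m1_{I^c}\|=o(1)$ give
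$$nD_F(p\|\hat q)=\|m\|^2=\|v\|^2+o(1)=(2r+o_p(1))\,\tau^2\log\tau.\qquad∎$$
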